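# Two Classes Are Easy, Three Are Hard: Global Complexity of Shared-Shift Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) algorithms for nonconvex-concave (NC-C) minimax problems are often tested on one attack: add a common shift to part of a training set so as to maximize the loss of the retrained logistic regression. Their guarantees give only a stationary point. We ask how hard it is to find the *best* shift, and show that the number $K$ of classes decides the answer. For $K=2$, the problem reduces to two convex programs, and $\mathcal O(d\epsilon^{-1/2})$ loss values yield a globally $\epsilon$-optimal shift in dimension $d$. For $K=3$, it is NP-hard to decide whether every shift leaves zero training loss or some shift forces almost the loss of random guessing. With bounded weights and fixed $K$, the number of retrainings needed is $\epsilon^{-(K-2)}$, up to a factor $d$ and logarithms. Strong convexity halves this exponent.

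## 1 Introduction

The subject of this paper is the poisoning problem

$$V^*=\sup_{\delta\in\mathcal X}V(\delta),\qquad V(\delta)=\inf_{W\in\mathcal W}F(\delta,W),\tag{1}$$

$$F(\delta,W)=\frac1n\sum_{i=1}^n\mathrm{ce}\big(W(s_i+\mathbf 1_{i\in\mathcal P}\,\delta),c_i\big)+h(W).$$

Here $s_i\in\mathbb R^d$ has label $c_i\in\{1,\dots,K\}$, the set $\mathcal P$ indexes the poisoned samples, $\mathrm{ce}$ is the cross-entropy, and $h$ is a convex regularizer. After a sign change, (1) is an NC-C minimax problem.

Its binary case is a standard ZO benchmark [1–3] and is the main application of the ZO-GDEGA algorithm of An, Liu, Shang and Liu [1]. Those authors compare the attacks found by different algorithms. Their theory, however, certifies only stationarity, which can hold even at the least harmful shift. This raises two questions:

- Can the globally best shift be found efficiently, even from black-box access?
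- Does the answer survive when the victim has more than two classes?

**Table 1:** Guarantees for Problem (1). Theorem 5 allows unbounded weights, and the other rows assume bounded weights. NC-SC is the strongly concave case.

| Setting | Source | Goal | Cost |
|---|---|---|---|
| General NC-C | [1] | stationary | $\mathcal O(d\epsilon^{-6})$ values |
| General NC-C | [4] | stationary | $\Theta(\epsilon^{-3})$ gradients |
| $K=2$ | Thm. 2 | stationary | $\mathcal O(d\epsilon^{-1})$ values |
| $K=2$ | Thm. 2 | global | $\mathcal O(d\epsilon^{-1/2})$ values |
| $K=2$ | Thm. 3 | global | $\mathcal O(d\log\frac1\epsilon)$ retrainings |
| $K\ge3$, NC-C | Thms. 3, 4 | global | $\widetilde{\mathcal O}(d\epsilon^{-(K-2)})$ and $\widetilde\Omega(\epsilon^{-(K-2)})$ retrainings |
| $K\ge3$, NC-SC | Thms. 3, 4 | global | $\widetilde{\mathcal O}(d\epsilon^{-(K-2)/2})$ and $\Omega(\epsilon^{-(K-2)/2})$ retrainings |
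| Known data | Thm. 5 | global | polynomial for $K=2$, NP-hard for $K=3$ |

**Contributions.**

- We solve the binary problem globally. Its stationary points take at most three values, and finding the optimum costs as much as one accelerated ZO training run, up to problem constants.
- We determine the exponent of $1/\epsilon$ in the number of retrainings, for every fixed $K$.
- We prove that three classes are NP-hard with essentially the largest possible gap, even when only two samples are poisoned.

## 2 Preliminaries and Related Work

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and set $m=K-1$. The score of class $K$ is fixed at $y_K=0$, so $W\in\mathbb R^{m\times d}$ and $\mathrm{ce}(y,c)=\log\sum_{j\le K}e^{y_j}-y_c$. When $K=2$ we write $w$ for $W$. Let $\sigma(w)=\max_{\delta\in\mathcal X}\langle w,\delta\rangle$, and let $H$ denote entropy. A subscript $K$ on $\mathcal O$ or $\Omega$ allows constants depending on $K$.

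### 2.2 Related Work

**Nonconvex minimax optimization.** The ZO methods of [1–3] treat (1) as a generic minimax problem. For generic smooth NC-C problems, Pan, Zheng and Li [4] showed that deterministic methods need $\Theta(\epsilon^{-3})$ gradients to reach Moreau-envelope stationarity. Improving on that rate requires additional structure.

**Optimal poisoning.** Steinhardt, Koh and Liang [5] obtain a convex-concave game by letting the attacker inject a distribution of points. A single shared shift does not allow this mixing. Costa, Pinheiro and Schmidt [6] use convex conjugacy for global optimization of a bilevel poisoning attack on logistic regression. We know of no earlier global complexity result for (1).

**Borrowed ideas.** The closest precedent for our two convex programs is the sign decomposition of Oettli–Prager and Rohn in interval linear programming [7]. Algorithm 1 combines Nesterov's estimate sequences [8] with inexact models [9]. Enumerating low-dimensional directions is familiar from low-rank optimization [10]. Our query lower bound uses the known fact that threshold functions have embeddings with inverse-polylogarithmic margin [11]. The first step of our reduction adapts Matsui's gadget [12].

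## 3 A ZO Algorithm for Two Classes

The shift affects the loss only through $W\delta$. Thus

$$F(\delta,W)=L(W,W\delta),\qquad L(W,b)=\frac1n\sum_i\mathrm{ce}(Ws_i+\mathbf 1_{i\in\mathcal P}\,b,c_i)+h(W),$$

and $L$ is jointly convex. Both of our algorithms apply to any $F(\delta,W)=L(W,W\delta)$ that satisfies the following assumption.

**Assumption 1.** The known sets $\mathcal X,\mathcal W$ are nonempty, compact and convex, with $\|\delta\|\le R$ and $\|W\|\le D$. The function $L$ is finite and convex. On $\mathcal W\times\{\|b\|\le3DR\}$, it is $\rho$-Lipschitz in $b$ and $\mu$-strongly convex, where $\mu\ge0$.

For cross-entropy one may take $\rho=\sqrt2|\mathcal P|/n$. A ridge penalty gives $\mu>0$ when $\mathcal P\neq\emptyset$. We put $\nu=\mu/(1+R^2)$.

### 3.1 Design

**A high-level idea.** For $K=2$, the attacker confines the learner to the hyperplane $b=\langle w,\delta\rangle$. A convex sublevel set of $L$ that misses this hyperplane lies on one of its two sides. Each side leads to a convex program:

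$$V_\pm=\min_{Q_\pm}L,\qquad Q_\pm=\{(w,b):w\in\mathcal W,\ \sigma(\pm w)\le\pm b\le DR\}.\tag{2}$$

Both sets lie in $\mathcal B=\mathcal W\times[-DR,DR]$, whose diameter is at most $\Lambda=2D\sqrt{1+R^2}$.

**ZO models.** For $w\ne0$ we have $L(w,b)=F(bw/\|w\|^2,w)$. Suppose $\nabla L$ is $\ell$-Lipschitz. For any $y\in\mathcal B$ and $\zeta>0$, Appendix B uses $d+2$ values of $F$ to build an affine function $a$ with

$$a\le L\le a+\tfrac\ell2\|\cdot-y\|^2+\zeta\quad\text{on }\mathcal B.\tag{3}$$

**Recovering a shift.** For affine $a$, define

$$c(a)=\max_{\delta\in\mathcal X}\min_{w\in\mathcal W}a(w,\langle w,\delta\rangle),$$

and let $\delta(a)$ be a maximizer. This is an explicit biaffine game, so solving it needs no queries.

> **Algorithm 1.** Set $T=\lceil2\Lambda\sqrt{\ell/\epsilon}\rceil$, $\zeta=\epsilon/(2T)$, $\alpha_t=t/(2\ell)$ and $A_t=\sum_{j\le t}\alpha_j$.
>
> For each sign, choose $x_0=v_0\in Q_\pm$ and repeat for $t=1,\dots,T$:
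> 1. Set $y_t=(A_{t-1}x_{t-1}+\alpha_tv_{t-1})/A_t$ and build a model $a_t$ satisfying (3) at $y_t$.
> 2. Let $v_t$ minimize $\varphi_t(z)=\frac12\|z-v_0\|^2+\sum_{j\le t}\alpha_ja_j(z)$ over $Q_\pm$.
> 3. Set $x_t=(A_{t-1}x_{t-1}+\alpha_tv_t)/A_t$.
>
> Put $a_\pm=\sum_t\alpha_ta_t/A_T$. **Output** $\delta(a_\pm)$ for the sign with the larger $c(a_\pm)$.

### 3.2 Comparison with Existing Methods

Algorithm 1 needs no separation of time scales, and $c(a_\pm)$ certifies the loss that its attack forces. It uses exact values and may evaluate $F$ at shifts far outside $\mathcal X$. The next algorithm needs neither of these.

## 4 A Retraining Algorithm for $K$ Classes

A *retraining* at $\delta\in\mathcal X$ returns $W\in\mathcal W$ and a number $\hat V$ such that

$$F(\delta,W)\le V(\delta)+\epsilon/8,\qquad|\hat V-V(\delta)|\le\epsilon/8.$$

The victim may supply this answer, or the attacker may compute it by convex ZO minimization at the fixed shift $\delta$.

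> **Algorithm 2.** Set $\beta=\epsilon/(8\rho DR)$, $\gamma=\max\{\beta,\sqrt{\nu\epsilon/2}/\rho\}$ and $T=\lceil3d\log(1/\beta)\rceil$. Let $\Theta$ be a smallest $\gamma$-net of the unit sphere of $\mathbb R^m$.
>
> For each $\theta\in\Theta$, set $\mathcal X_1=\mathcal X$ and repeat for $t=1,\dots,T$:
> 1. Retrain at the centroid $\delta_t$ of $\mathcal X_t$, obtaining $(W_t,\hat V_t)$.
> 2. Set $\mathcal X_{t+1}=\{\delta\in\mathcal X_t:\langle\theta,W_t(\delta-\delta_t)\rangle\ge0\}$.
>
> **Output** the queried shift with the largest reported value.

A *projected variant* avoids centroids. It takes $T=\lceil\beta^{-2}\rceil$ steps

$$\delta_{t+1}=\mathrm{proj}_{\mathcal X}\big(\delta_t+(2\beta R/D)W_t^\top\theta\big).$$

For two classes, this pushes the shift along the victim's weight vector in one run and against it in the other.

## 5 Theoretical Analysis

All proofs are in the Appendix. Theorems 1–4 are under Assumption 1.

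### 5.1 Termination Criteria

**Definition 1.** A shift $\delta\in\mathcal X$ is *$\epsilon$-optimal* if $V(\delta)\ge V^*-\epsilon$.

**Definition 2.** A feasible pair $(\delta,w)$ has *stationarity gap at most $\epsilon$* if, for all $\delta'\in\mathcal X$ and $w'\in\mathcal W$,

$$\langle\nabla_\delta F(\delta,w),\delta'-\delta\rangle\le\epsilon,\qquad\langle\nabla_wF(\delta,w),w-w'\rangle\le\epsilon.$$

Definition 1 is stronger than the Moreau-envelope criterion of [1, 4]. Let $F$ be $\ell_F$-smooth on $\mathcal X\times\mathcal W$, and let $\psi$ be $-V$ plus the indicator of $\mathcal X$. The proximal point $\hat\delta$ of an $\epsilon$-optimal $\delta$ satisfies $\ell_F\|\hat\delta-\delta\|^2\le\epsilon$. Hence

$$\|\nabla\psi_{1/2\ell_F}(\delta)\|\le2\sqrt{\ell_F\epsilon}.\tag{4}$$

### 5.2 Complexity Analysis for Two Classes

**Theorem 1.** *Let $K=2$.*

*(a) $V^*=\max\{V_+,V_-\}$.*

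*(b) If $L$ is differentiable and $(\delta,w)$ has stationarity gap at most $\epsilon\ge0$, then $V(\delta)$ is within $\epsilon+\sqrt{2\rho DR\epsilon}$ of one of $V_+$, $V_-$ and $\min_{\mathcal X}V$.*

All three values can occur. Take $L=\frac12((w-1)^2+b^2)$, $\mathcal W=[-1,1]$ and $\mathcal X=[-1,2]$. Then $V=\delta^2/(2+2\delta^2)$, whose stationary values are $0$, $1/4$ and $2/5$.

**Theorem 2.** *If $K=2$ and $\nabla L$ is $\ell$-Lipschitz, Algorithm 1 returns an $\epsilon$-optimal shift using $2(d+2)\lceil2\Lambda\sqrt{\ell/\epsilon}\rceil$ values of $F$.*

By (4), it also meets the criterion of [1] with $\mathcal O(d\epsilon^{-1})$ values.

### 5.3 Complexity Analysis for $K$ Classes

**Theorem 3.** *For $0<\epsilon\le\rho DR$, Algorithm 2 returns an $\epsilon$-optimal shift after*

$$\mathcal O_K\left(\Big(1+\min\Big\{\frac{\rho DR}\epsilon,\frac\rho{\sqrt{\nu\epsilon}}\Big\}\Big)^{K-2}d\log\frac{8\rho DR}\epsilon\right)$$

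*retrainings. For the projected variant, $(\rho DR/\epsilon)^2$ replaces $d\log(8\rho DR/\epsilon)$.*

Neither $K-2$ nor $(K-2)/2$ can be improved as an exponent of $1/\epsilon$.

**Theorem 4.** *Fix $K\ge3$ and let $\epsilon$ be sufficiently small. Consider a randomized algorithm that learns about $L$ through retrainings and returns an $\epsilon$-optimal shift with probability at least $2/3$.*

*(a) It needs $\Omega_K(\epsilon^{-(K-2)})$ retrainings on a family of cross-entropy instances with two samples, $h=0$ and $\mathcal X$ a box. In this family, $d,D,R$ and the feature norms are polylogarithmic in $1/\epsilon$.*

*(b) It needs $\Omega_K(\epsilon^{-(K-2)/2})$ retrainings on a family of $\frac34$-strongly convex, $\frac32$-smooth losses $L$, with $d,D,R,\rho=\mathcal O_K(1)$.*

**Key technical challenge.** Hiding a smooth bump gives only the exponent in (b). Part (a) needs the attack to lose value at first order when the direction $\theta$ is slightly wrong. We achieve this by assigning well-separated shifts to neighboring directions.

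### 5.4 Complexity with Known Data

We now take unconstrained, unregularized weights, as in Problem (5) of [1].

**Theorem 5.** *Let $\mathcal X=[-r,r]^d$, $\mathcal W=\mathbb R^{m\times d}$ and $h=0$, with rational $r$ and data.*

*(a) For $K=2$, an $\epsilon$-optimal shift can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

*(b) For $K=3$ and any fixed $\gamma\in(0,1)$, it is NP-hard to distinguish $V^*=0$ from $V^*\ge(1-\gamma)\log3$, even when $r=1$ and $|\mathcal P|=2$.*

The model $W=0$ always has loss $\log 3$, so the gap in (b) is essentially maximal.

## 6 Conclusions and Future Work

The binary poisoning benchmark is globally solvable, and Algorithm 1 provides a reference value against which other methods can be measured. A third class is enough to make the problem hard.

Our results concern the training-loss objective of [1], not test accuracy, and we report no experiments. Theorem 4(a) uses a specially constructed weight set, and Theorem 4(b) uses general convex losses. The exact rate for ridge-regularized cross-entropy and the necessity of the factor $d$ remain open.

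## Appendix

### A Proof of Theorem 1

**Lemma 1.** *For any $K$, let $\delta^*$ maximize $V$. There is $\lambda\in\mathbb R^m$ with $\|\lambda\|\le\rho$ such that, for all $W\in\mathcal W$ and $\|b\|\le DR$,*

$$L(W,b)\ge V^*+\langle\lambda,u\rangle+\tfrac\nu2\|u\|^2,\qquad u=b-W\delta^*.$$

*Proof.* For $\|u\|\le2DR$, put $p(u)=\min_{W\in\mathcal W}L(W,W\delta^*+u)$. This function is $\rho$-Lipschitz, and $p(0)=V^*$.

The linear map $(W,b)\mapsto b-W\delta^*$ has norm at most $\sqrt{1+R^2}$. Hence $L-\frac\nu2\|b-W\delta^*\|^2$ is convex on the set in Assumption 1. By partial minimization, $p(u)-\frac\nu2\|u\|^2$ is convex.

A subgradient $\lambda$ of this function at $0$ gives $p(u)\ge V^*+\langle\lambda,u\rangle+\frac\nu2\|u\|^2$. The Lipschitz bound forces $\|\lambda\|\le\rho$. Finally, $L(W,b)\ge p(b-W\delta^*)$. ∎

**Lemma 2.** *If $K=2$ and $a$ is affine with $a\le L$ on $\mathcal B$, then $V(\delta(a))\ge c(a)\ge\min_{Q_\pm}a$ for both signs.*

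*Proof.* The first inequality follows from $a\le L$. By the minimax theorem, $c(a)=\min_w\max_\delta a(w,\langle w,\delta\rangle)$. The inner maximum is at least $a(w,\pm\sigma(\pm w))$, and this point lies in $Q_\pm$. ∎

**Part (a).** If $\lambda\ge0$ in Lemma 1, then $L\ge V^*$ on $Q_+$. Otherwise $L\ge V^*$ on $Q_-$. So $\max\{V_+,V_-\}\ge V^*$.

Conversely, the optimality condition for (2) supplies an affine minorant $a$ of $L$ with $\min_{Q_\pm}a=V_\pm$. Lemma 2 then gives $V^*\ge V_\pm$.

**Part (b).** Put $b=\langle w,\delta\rangle$, $F_0=L(w,b)$ and $\lambda=\partial_bL(w,b)$. Then $\nabla_\delta F=\lambda w$ and $\nabla_wF=\nabla_wL+\lambda\delta$. Convexity and Definition 2 give, for all $w'\in\mathcal W$ and $b'$,

$$L(w',b')\ge F_0-\epsilon+\lambda(b'-\langle w',\delta\rangle).\tag{5}$$

Therefore $F_0-\epsilon\le V(\delta)\le F_0$ and $\min_{\mathcal X}V\ge F_0-\epsilon-2|\lambda|DR$. This proves the claim when $|\lambda|\le\lambda_0:=\sqrt{\rho\epsilon/(2DR)}$.

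If $\lambda>\lambda_0$, then (5) gives $V_+\ge F_0-\epsilon$. Definition 2 also gives $\sigma(w)-b\le\epsilon/\lambda$, so

$$V_+\le L(w,\sigma(w))\le F_0+\rho\epsilon/\lambda\le F_0+\sqrt{2\rho DR\epsilon}.$$

Thus $V(\delta)$ is within the stated distance of $V_+$. The case $\lambda<-\lambda_0$ is symmetric. ∎

### B Proof of Theorem 2

**Building the models.** Fix $0<\tau\le\Lambda$. Choose $y'$ within $2\tau$ of $y$ whose $w$-part has norm at least $2\tau$. The $d+2$ points $y'$ and $y'+\tau e_j$ have nonzero $w$-parts, so one value of $F$ gives $L$ at each of them.

Let $\tilde a$ be the affine interpolant of these values, and let $l$ be the tangent of $L$ at $y$. Smoothness gives

$$|\tilde a(y')-l(y')|\le2\ell\tau^2,\qquad\|\nabla\tilde a-\nabla l\|\le\ell\tau\big(2+\sqrt{d+1}/2\big).$$

So $|\tilde a-l|=\mathcal O(\ell\tau\sqrt d\,\Lambda)$ on $\mathcal B$. Choose $\tau$ to make this at most $\zeta/2$. Then $a=\tilde a-\zeta/2$ satisfies (3).

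**Convergence.** We show by induction that $\varphi_t(v_t)\ge A_t(L(x_t)-t\zeta)$. Both sides vanish at $t=0$. For $t\ge1$,

$$\begin{aligned}
\varphi_t(v_t)&\ge\varphi_{t-1}(v_{t-1})+\tfrac12\|v_t-v_{t-1}\|^2+\alpha_ta_t(v_t)\\
&\ge A_ta_t(x_t)+\frac{A_t^2}{2\alpha_t^2}\|x_t-y_t\|^2-A_t(t-1)\zeta\\
&\ge A_t(L(x_t)-t\zeta).
\end{aligned}$$

The first line uses strong convexity of $\varphi_{t-1}$. The second uses the induction hypothesis and $L(x_{t-1})\ge a_t(x_{t-1})$. The third uses $A_t\ge\ell\alpha_t^2$ and (3).

Since $x_T\in Q_\pm$ and $A_T\ge T^2/(4\ell)$,

$$\min_{Q_\pm}a_\pm\ge V_\pm-T\zeta-\frac{\Lambda^2}{2A_T}\ge V_\pm-\epsilon.$$

Lemma 2 and Theorem 1(a) complete the proof. ∎

### C Proof of Theorem 3

Take $\lambda$ from Lemma 1, and choose $\theta\in\Theta$ with $\|\lambda-\|\lambda\|\theta\|\le\rho\gamma$. In the run for $\theta$, put

$$u_t=W_t(\delta_t-\delta^*),\qquad g_t=-\langle\theta,u_t\rangle.$$

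Since $\|u_t\|\le2DR$, the choice of $\gamma$ gives

$$\rho\gamma\|u_t\|-\tfrac\nu2\|u_t\|^2\le\min\Big\{2\rho\gamma DR,\frac{\rho^2\gamma^2}{2\nu}\Big\}\le\frac\epsilon4.$$

Lemma 1 therefore yields

$$F(\delta_t,W_t)\ge V^*-\|\lambda\|g_t-\epsilon/4.\tag{6}$$

We claim that $g_t\le2\beta DR$ for some $t\le T$. Suppose not.

- In Algorithm 2, every cut is then proper within the affine hull of $\mathcal X$ and retains $\delta^*+\beta(\mathcal X-\delta^*)$. A proper cut through the centroid retains at most a $1-1/e$ fraction of the volume [13]. Hence $\beta^d\le(1-1/e)^T\le\beta^{3d/e}$, which is false.
- In the projected variant, each step reduces $\|\delta_t-\delta^*\|^2$ by more than $4\beta^2R^2$. Its initial value is at most $4R^2$, which contradicts $T\ge\beta^{-2}$.

For this $t$, (6) gives $F(\delta_t,W_t)\ge V^*-\epsilon/2$. Inexact training costs $\epsilon/8$, and selecting by reported values costs $\epsilon/4$. So the output is $\epsilon$-optimal. The count follows from $|\Theta|=\mathcal O_K((1+1/\gamma)^{K-2})$. ∎

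### D Proof of Theorem 4

**Lemma 3.** *Suppose that $N$ instances share $\mathcal X$ and $\mathcal W$, that each shift has a fixed reference answer, and that each shift "exposes" at most one instance. Suppose also that, whenever $\delta$ does not expose an instance, the reference answer is valid for it and $\delta$ is not $\epsilon$-optimal for it. Then at least $2N/3-1$ retrainings are needed.*

*Proof.* Let each instance return the reference answer at every shift that does not expose it. Fix the algorithm's randomness and run it on reference answers. Its $T$ queries and its output expose at most $T+1$ instances. On every other instance the run is identical and fails. So its success probability on a uniformly random instance is at most $(T+1)/N$. ∎

Put $q=K-2=m-1$.

#### Part (a)

Let $M=2^J$ be the largest power of two with $M\le1/(256m\epsilon)$, and put $\eta=1/(4mM)\ge64\epsilon$. The instances are indexed by $k\in\{0,\dots,M-1\}^q$.

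**Step 1: codes.** Assign an independent uniform vector in $\{\pm1\}^{d_0}$ to each dyadic interval of $\{0,\dots,M-1\}$ and to each index $k$. By Hoeffding's inequality and a union bound, for some $d_0=\mathcal O_K(J^5)$ there is an outcome in which all pairwise inner products have absolute value at most $d_0/(4(J+1)^2)$. Fix this outcome.

Let $\xi_k$ be the normalized vector of index $k$. Then $|\langle\xi_k,\xi_{k'}\rangle|\le1/8$ for $k\ne k'$.

Let $u_a\in[-1,1]^{d_0}$ be the average of the vectors of the $J+1$ dyadic intervals containing $a$. For $0\le j\le M$, partition each of $\{a\ge j\}$ and $\{a<j\}$ into at most $J+1$ dyadic intervals. Add the vectors of the first partition, subtract those of the second, and multiply by $2(J+1)/d_0$. Call the result $z_j$, so that $\|z_j\|\le4(J+1)^2$.

In $\langle z_j,u_a\rangle$, exactly one pair of intervals coincides, and it contributes $\pm2$. The other pairs contribute at most $1$ in total absolute value. Hence

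$$\langle z_j,u_a\rangle\ge1\ \text{ if }a\ge j,\qquad\langle z_j,u_a\rangle\le-1\ \text{ if }a<j.\tag{7}$$

**Step 2: directions.** Let $\mathcal T=\{p\in\mathbb R^q_{\ge0}:\sum_ip_i\le1\}$. Write $\hat p=(p,1-\sum_ip_i)$ and $H(p)=H(\hat p)$. For $y\in\mathbb R^m$,

$$\mathrm{lse}(y):=\log\sum_{j\le m}e^{y_j}=\max_{p\in\mathcal T}\{\langle\hat p,y\rangle+H(p)\}.\tag{8}$$

Define grid points $p^k_i=(1+k_i/M)/(2m)$. They satisfy $\|\nabla H(p^k)\|_\infty\le\log(2m)$.

Let $\kappa(p)$ index an $\ell_1$-nearest grid point to $p$. The grid spacing is $2\eta$, so $\|p^k-p\|_1\ge\eta$ for $k\ne\kappa(p)$. Choose $j_i(p)\in\{0,\dots,M\}$ so that $k_i\ge j_i(p)$ exactly when $p_i^k\ge p_i$.

**Step 3: instances.** Write a feature vector as $(x,\alpha,e)\in(\mathbb R^{d_0})^q\times\mathbb R\times\mathbb R^{d_0+1}$. For $p\in\mathcal T$, define the linear maps

$$g^p(x)=(1+\log 2m)\big(\langle z_{j_i(p)},x_i\rangle\big)_{i\le q},$$

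$$W^p(x,\alpha,e)=(g^p(x),0)+\Big[\big\langle(\xi_{\kappa(p)},1),e\big\rangle-\langle p,g^p(x)\rangle-\alpha H(p)\Big]\mathbf 1.$$

Let $\mathcal W$ be the closed convex hull of the $W^p$, and let $\mathcal X=[-1,1]^{qd_0}\times\{0\}\times\{0\}$.

Instance $k$ has two samples, both labeled $K$. The poisoned one is $s_0=(0,1,0)$. The clean one is $(0,0,A(\xi_k,-3/4))$, where $A=8\log(4m/\epsilon)$. All dimensions and norms are polylogarithmic in $1/\epsilon$.

Let $\pi_k(W)$ be the first entry of $W(0,0,(\xi_k,0))$, so that $\pi_k(W^p)=\langle\xi_{\kappa(p)},\xi_k\rangle$. On $\mathcal W$, the loss of instance $k$ is

$$F_k(\delta,W)=\underbrace{\tfrac12\log\big(1+e^{\mathrm{lse}(W(s_0+\delta))}\big)}_{\bar F(\delta,W)}+\tfrac12\log\big(1+me^{A(\pi_k(W)-3/4)}\big).$$

For $\delta=(x,0,0)$ and $p,p'\in\mathcal T$, substitution gives

$$\langle\hat p',W^p(s_0+\delta)\rangle+H(p')=\langle p'-p,g^p(x)\rangle+H(p')-H(p).\tag{9}$$

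**Step 4: each instance has a good shift.** Take $\delta^k=((u_{k_1},\dots,u_{k_q}),0,0)$ and $p'=p^k$. By (7) and concavity of $H$, the right side of (9) is at least

$$\|p^k-p\|_1\ge\tfrac\eta2\big(1-\pi_k(W^p)\big).$$

The resulting inequality is affine in $W^p$, so it extends to $\mathcal W$. By (8),

$$\mathrm{lse}(W(s_0+\delta^k))\ge\tfrac\eta2(1-\pi_k(W))\ge0\qquad(W\in\mathcal W).$$

If $\pi_k(W)\le3/4$, this gives $\bar F(\delta^k,W)\ge\frac12\log2+\eta/32$. Otherwise both terms of $F_k$ are at least $\frac12\log2$. Thus

$$V_k^*\ge\tfrac12\log2+2\epsilon.$$

**Step 5: the good shift is hidden.** The right side of (9) vanishes when $p=p'$. Exchanging minimum and maximum in (8) therefore gives $\min_{W\in\mathcal W}\mathrm{lse}(W(s_0+\delta))\le0$ for every $\delta\in\mathcal X$.

Let the reference answer be the least-norm minimizer $W(\delta)$ of $\bar F(\delta,\cdot)$, together with its value $\bar V(\delta)\le\frac12\log2$. Say that $\delta$ exposes $k$ if $\pi_k(W(\delta))>5/8$. For $k\ne k'$ we have $\pi_k+\pi_{k'}\le9/8$ on $\mathcal W$, so at most one instance is exposed.

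If $k$ is not exposed, the clean term at $W(\delta)$ is at most $\frac m2e^{-A/8}=\epsilon/8$. Hence

$$\bar V(\delta)\le V_k(\delta)\le F_k(\delta,W(\delta))\le\bar V(\delta)+\epsilon/8.$$

So the reference answer is valid and $\delta$ is not $\epsilon$-optimal. Lemma 3 applies with $N=M^q=\Omega_K(\epsilon^{-q})$. ∎

#### Part (b)

Take $d=q$ and $\mathcal X=[-1,1]^q$, and let $\mathcal W$ be the ball of radius $\sqrt m$. Write $Z=(W,b)\in\mathbb R^{m\times m}$ and $v=(\delta,-1)$, so that $b=W\delta$ means $Zv=0$. Under this constraint, $\bar L(Z)=\frac12\|Z-I\|^2$ has minimizer

$$Z(\delta)=I-vv^\top/\|v\|^2$$

and minimum $1/2$. These form the reference answer.

The minimizers are well separated. For some scalar $c$,

$$(Z(\delta')-Z(\delta))v=(\delta-c\delta',\,c-1).$$

Since $\delta-\delta'=(\delta-c\delta')+(c-1)\delta'$, Cauchy–Schwarz gives $\|\delta-\delta'\|\le m\|Z(\delta)-Z(\delta')\|$.

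Put $\varrho=\sqrt{32\epsilon}$, and choose $\Omega_K(\epsilon^{-q/2})$ shifts $\delta^k$ at mutual distances at least $2m\varrho$. The open balls of radius $\varrho$ about the $Z(\delta^k)$ are disjoint. Define

$$L_k(Z)=\bar L(Z)+\frac{\varrho^2}{16}\Big(1-\frac{\|Z-Z(\delta^k)\|^2}{\varrho^2}\Big)_+^2.$$

The added term has a Lipschitz gradient, and its Hessian lies between $-I/4$ and $I/2$ almost everywhere. This gives the stated constants. Its gradient vanishes at $Z(\delta^k)$, so that point remains the minimizer at $\delta^k$ and $V_k(\delta^k)=1/2+2\epsilon$.

Say that $\delta$ exposes $k$ if $Z(\delta)$ lies in the $k$th ball. Otherwise the reference answer is exact and $V_k(\delta)=1/2$. Lemma 3 applies. ∎

### E Proof of Theorem 5

#### Part (a)

Assume $\epsilon\le1$ and encode the labels as $\tau_i=\pm1$. Put

$$G(\alpha)=\sum_i\alpha_i\tau_is_i,\qquad\lambda(\alpha)=\sum_{i\in\mathcal P}\alpha_i\tau_i.$$

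With $H$ the binary entropy, $\log(1+e^{-z})=\max_{\alpha\in[0,1]}\{H(\alpha)-\alpha z\}$. The minimax theorem gives

$$V(\delta)=\max\Big\{\frac1n\sum_iH(\alpha_i):\alpha\in[0,1]^n,\ G(\alpha)+\lambda(\alpha)\delta=0\Big\}.$$

A vector $\alpha$ is feasible for some $\delta\in\mathcal X$ exactly when $\|G(\alpha)\|_\infty\le r|\lambda(\alpha)|$. One may then take $\delta=-G/\lambda$, or $\delta=0$ if $\lambda=0$. Fixing the sign of $\lambda$ splits this region into two rational polytopes.

Replace $H(\alpha)$ by $H(\beta+(1-2\beta)\alpha)$ with $\beta=\epsilon^2/64$. This changes it by at most $\epsilon/4$ and makes it $\mathcal O(\log(2/\epsilon))$-Lipschitz.

For an efficiently computable Lipschitz concave function on a rational polytope, the ellipsoid method finds a feasible rational $\epsilon/2$-maximizer. Its running time is polynomial in the input length and in the logarithms of $1/\epsilon$ and the Lipschitz constant [14]. Apply it to both polytopes, with a slightly smaller tolerance to allow for comparing the results, and return the shift of the better point. ∎

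#### Part (b)

**Step 1: from 3SAT to one parameter.** Given a formula on $p$ variables, take $x_i,y_{ij}\in[0,1]$ for $i<j$. Impose the usual linear clause inequalities and $y_{ij}\ge x_i+x_j-1$. Put

$$u=\sum_i4^{-i}x_i,\qquad v=\sum_i16^{-i}x_i+2\sum_{i<j}4^{-i-j}y_{ij}.$$

The cases $x_i+x_j\le1$ and $x_i+x_j>1$ both give $y_{ij}-x_ix_j\ge-x_i(1-x_i)$. Hence

$$v-u^2\ge\tfrac13\sum_i16^{-i}x_i(1-x_i).$$

So $v=u^2$ forces $x$ to be a satisfying assignment. Conversely, a satisfying assignment with $y_{ij}=x_ix_j$ gives $v=u^2$.

Add slack variables, replace the constant $1$ by a variable $a_1$, and name $a_2=u$ and $a_3=v$. The linear constraints become $a\in\mathbb R^N_{\ge0}$ and $Ba=0$, and $a_1=0$ forces $a=0$. Consider the system

$$a\ge0,\qquad Ba=0,\qquad a_2=ta_1,\qquad a_3=ta_2.\tag{10}$$

If the formula is unsatisfiable, (10) has only the zero solution for every real $t$. If it is satisfiable, then for some $t\in[0,1]$ there is a solution with $a_1=1$ and all entries at most $2$.

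**Step 2: two certificates.** Index the classes by $\mathbb Z_3$ and give each class a free score, which does not change $V$. Let $\tilde s_i$ be the samples after the shift. A *flow* is a family $\alpha_{ic}\ge0$, for $c\ne c_i$, with

$$\sum_{i,c}\alpha_{ic}(e_{c_i}-e_c)\tilde s_i^\top=0.\tag{11}$$

- If the only flow is zero, Gordan's theorem of the alternative gives weights with all margins positive. Scaling them shows that $V(\delta)=0$.
- If a flow has $\sum_c\alpha_{ic}\le1$ for each $i$, complete each $\alpha_i$ to a distribution $p_i$ on the classes. Summing $\mathrm{ce}(y,c_i)\ge H(p_i)+\langle p_i-e_{c_i},y\rangle$ over the samples and using (11) gives $V(\delta)\ge\frac1n\sum_iH(p_i)$.

**Step 3: the data.** For $j\le N$ and $k\in\mathbb Z_3$, create a sample $S_{j,k}$ with label $k$ and a sample $S'_{j,k}$ with label $k+1$. Add $n_0=\lceil6N/\gamma\rceil$ copies of a sample $C$ with label $0$. The poisoned samples are $S_{1,1}$ and $S_{2,2}$.

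The features are as follows, with all unlisted entries zero.

| Type | Number | Entries |
|---|---|---|
| 1 | one per $(j,k)$ | $1$ on $S_{j,k}$ and $S'_{j,k}$ |
| 2 | one per $j$ | $1$ on $S_{j,0}$, $S_{j,1}$ and $S_{j,2}$ |
| 3 | one per row $l$ of $B$ | $B_{lj}$ on $S_{j,0}$, for each $j$ |
| 4 | one | $1$ on each $C$, $-2n_0/3$ on $S_{1,0}$, $2n_0/3$ on $S_{1,2}$ |
| 5 | one | minus the sum of all features of types 1–4 |
| 6 | one | $-1$ on $S_{2,1}$ and $S_{3,2}$ |

Finally, on the two poisoned samples, add $1$ to every feature of types 1–5. The construction has polynomial size.

**Step 4: every flow solves (10).** Fix $\delta\in[-1,1]^d$ and a flow. Put $\lambda=\sum_{i\in\mathcal P,c}\alpha_{ic}(e_{c_i}-e_c)$. Let $E_f$ be column $f$ of the left side of (11), computed from the table alone. For features of types 1–5, equation (11) reads

$$E_f+(1+\delta_f)\lambda=0.$$

These $E_f$ sum to zero because of type 5, so $\lambda\sum_f(1+\delta_f)=0$. Every $1+\delta_f$ is nonnegative. Hence each $(1+\delta_f)\lambda$ vanishes, and so does each $E_f$.

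Write $r_k=e_k-e_{k+1}$. Then $\sum_k\omega_kr_k=0$ exactly when $\omega_0=\omega_1=\omega_2$.

- Type 1 forces the flow from $S_{j,k}$ and $S'_{j,k}$ to class $k+2$ to vanish. It also makes their two remaining flow variables equal. Call this value $a_{jk}$.
- Type 2 gives $\sum_ka_{jk}r_k=0$, so $a_{jk}=a_j$ does not depend on $k$.
- Type 3 gives $Ba=0$.
- Type 6, whose shift we call $t$, gives $(ta_1-a_2)r_1+(ta_2-a_3)r_2=0$.

Thus $a$ solves (10).

**Step 5: the gap.** If the formula is unsatisfiable, then $a=0$, and type 4 forces the flow from the copies of $C$ to vanish too. So $V(\delta)=0$ for every shift.

If it is satisfiable, take $(t,a)$ from Step 1. Shift the features of types 1–5 by $-1$ and the feature of type 6 by $t$. Set $a_{jk}=a_j/2\le1$, and send $1/3$ from each copy of $C$ to each of the other two classes.

The equations of types 1, 2, 3 and 6 hold by construction and (10). The equation of type 4 is

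$$\frac{n_0}3(r_0-r_2)+\frac12\cdot\frac{2n_0}3(r_2-r_0)=0,$$

and that of type 5 follows from the others. Each copy of $C$ has the uniform distribution, so Step 2 gives

$$V^*\ge\frac{n_0}{n_0+6N}\log3\ge(1-\gamma)\log3.\qquad∎$$
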